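# AN ELEMENTARY PROOF OF THE $\phi$-DIVERGENCE CONSISTENCY OF BARRON DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Abstract: The Barron estimator adds one observation to each cell of a histogram, which makes it suitable for error criteria sensitive to empty cells. Hobza showed that, if the cell probabilities are not too small, it is consistent in the reduced $\phi$-divergence for convex functions $\phi$ smooth near 1. Under a second-moment condition, which holds for polynomially growing $\phi$, he also obtained consistency in expectation. His argument passes through the $\chi^2$-divergence and a Taylor expansion.

We prove these theorems without either step. The reduced divergence is an average of values of $\phi$, and Chebyshev's inequality places all their arguments near 1. This gives both consistency theorems with no smoothness assumption. Chernoff's bound gives the polynomial growth criterion and almost sure convergence. For divergences with a power satisfying the triangle inequality, and for approximating partitions, we also pass to the non-quantized model without the moment and uniform integrability conditions used before.

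Keywords: Barron density estimate, Add-one estimate, Reduced $\phi$-divergence, Metric divergences, Consistency.

## 1. DEFINITIONS AND NOTATION

Let $P\ll Q$ be probability distributions on the real line with Lebesgue densities $f$ and $g$, where $Q$ is known and $P$ is unknown. For sample size $n$, let $\mathcal P_n=\{A_{n1},\dots,A_{nm_n}\}$ be a partition into $m_n<n$ intervals, each of $Q$-probability $1/m_n$. We usually drop the index $n$ and write $m=m_n$ and $p_j=P(A_{nj})$. The number $X_j$ of observations in $A_{nj}$, out of $n$ independent observations from $P$, is binomial with parameters $n,p_j$.

The *Barron estimator* (Barron, 1988) is the distribution $\widetilde Q_n$ with density

$$\widetilde g_n(x)=m\,b_j\,g(x)\quad\text{for }x\in A_{nj},\qquad\text{where}\quad b_j=\frac{X_j+1}{n+m}.$$

Replacing $b_j$ by $p_j$ gives a nonrandom density $g_n$, whose distribution is denoted by $Q_n$.

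For a convex function $\phi$ on $(0,\infty)$ with $\phi(1)=0$, the *$\phi$-divergence* (Csiszár, 1963) of distributions $U,V$ with densities $u,v$ is

$$D_\phi(U,V)=\int v(x)\,\phi\left(\frac{u(x)}{v(x)}\right)\mathrm dx .$$

The usual conventions apply: $\phi(0)=\phi(0+)$, $0\,\phi(0/0)=0$, and $0\,\phi(a/0)=a\lim_{t\to\infty}\phi(t)/t$ for $a>0$. The *reduced $\phi$-divergence error* compares the restrictions $\widetilde Q_n^{(n)}$ and $P^{(n)}$ of $\widetilde Q_n$ and $P$ to the field generated by $\mathcal P_n$:

$$D_n=D_\phi\left(\widetilde Q_n^{(n)},P^{(n)}\right)=\sum_{j=1}^m p_j\,\phi\left(\frac{b_j}{p_j}\right).\tag{1}$$

## 2. KNOWN RELATED RESULTS

Consistency of the Barron estimator was established by Barron, *et al.* (1992) for total variation and information divergence, by Györfi, *et al.* (1998) for the $\chi^2$-divergence, and by Berlinet, *et al.* (1998) for a class of $\phi$-divergences. Each of these papers has its own conditions on the model.

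The three theorems on the reduced error that we reprove are due to Hobza (n.d.). The proof outlined there first treats the $\chi^2$-divergence. It then transfers the result to a general $\phi$ by the Taylor estimate

$$\left|D_n-\frac{\phi''(1)}2\sum_j\frac{(b_j-p_j)^2}{p_j}\right|\le\frac{L_\phi}2\sum_j\frac{|b_j-p_j|^3}{p_j^2}.$$

As $\phi$ is assumed smooth only near 1, this estimate is in general available only when all ratios $b_j/p_j$ are near 1. Our observation is that this property of the ratios already gives consistency. The $\chi^2$ case, the expansion and the cubic remainder can then all be omitted. This comparison refers to the outline in that paper; we have not had access to the related thesis and report (Hobza, 2004, 2005).

The tools we use are standard, and related arguments occur in the estimation of discrete distributions. Kamath, *et al.* (2015) use Taylor expansion to find the asymptotic minimax risk for smooth $\phi$, with a fixed number of cells whose probabilities are bounded away from zero. From that line of work we recall the device, used in Theorem 3, of bounding the loss crudely on an exponentially unlikely event. Ueno and Wolfer (2026) apply Chernoff's bound cell by cell, with no expansion, for the particular function $\phi(t)=(t-\gamma)_+$.

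## 3. NEW PROOFS OF THE ASYMPTOTIC RESULTS

We keep Hobza's conditions on the model.

***P*$_\infty$-assumptions:** We have $m_n\to\infty$, $m_n/n\to0$ and, for some $\beta\ge1$,

$$\liminf_{n\to\infty}m_n^\beta\min_j p_j>0,\qquad \frac{m_n^{1+\beta}}n\to0 .$$

Let $\mu_n=n\min_jp_j$ be the smallest expected cell count. These assumptions give $\mu_n\ge cn/m^\beta$ and $m\le n^{1/(1+\beta)}$ for some $c>0$ and all large $n$. Hence

$$\frac{m}{\mu_n}\to0,\qquad\text{and}\qquad\mu_n\ge c\,n^{1/(1+\beta)}\ \text{ for large }n.\tag{2}$$

***C*-assumptions:** The function $\phi$ is finite, convex and nonnegative on $(0,\infty)$, and $\phi(1)=0$.

Hobza's *F-assumptions* require a finite convex $\phi$ with $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$, and a Lipschitz second derivative near 1. A convex function lies above its tangent, so such a $\phi$ is nonnegative and satisfies the C-assumptions. Theorems 1–3 below therefore contain his Theorems 1–3.

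*3.1 Consistency in the reduced divergence*

**Theorem 1** *Under the $P_\infty$-assumptions and the C-assumptions, $D_n\to0$ in probability.*

**Theorem 2** *Under the same assumptions, if*

$$\sup_{n>n_1}E\,D_n^2<\infty\quad\text{for some }n_1,\tag{3}$$

*then $E\,D_n\to0$.*

*Proof of Theorems 1 and 2.* Fix $0<\varepsilon<1/2$ and, using (2), take $n$ so large that $\mu_n\ge1/\varepsilon$. Let $B_n$ be the event that $|X_j-np_j|>\varepsilon np_j$ for some $j$. Since $\operatorname{Var}X_j\le np_j$, Chebyshev's inequality and (2) give

$$\Pr(B_n)\le\sum_{j=1}^m\frac1{\varepsilon^2np_j}\le\frac m{\varepsilon^2\mu_n}\to0 .\tag{4}$$

Both $1/p_j$ and $m$ lie between $0$ and $1/\min_ip_i=n/\mu_n$. So outside $B_n$ we have, for every $j$,

$$\left|\frac{b_j}{p_j}-1\right|=\frac{\left|(X_j-np_j)/p_j+(1/p_j-m)\right|}{n+m}\le\varepsilon+\frac1{\mu_n}\le2\varepsilon .$$

The average (1) is at most the largest of the values $\phi(b_j/p_j)$. By convexity,

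$$D_n\le\omega(\varepsilon):=\max\{\phi(1-2\varepsilon),\,\phi(1+2\varepsilon)\}\qquad\text{outside }B_n.\tag{5}$$

A finite convex function on $(0,\infty)$ is continuous, so $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Since $D_n\ge0$, (4) and (5) prove Theorem 1.

By (5) and the Cauchy–Schwarz inequality,

$$E\,D_n\le\omega(\varepsilon)+\sqrt{E\,D_n^2\;\Pr(B_n)} .$$

Under (3), letting $n\to\infty$ and then $\varepsilon\to0$ proves Theorem 2. ∎

The same event $B_n$ yields the criterion for (3), and in fact the convergence of all moments.

**Theorem 3** *Let the $P_\infty$-assumptions and the C-assumptions hold, and let*

$$\phi(1/t)+\phi(t)=O(t^k)\quad\text{as }t\to\infty,\ \text{for some }k\in\mathbb N.\tag{6}$$

*Then $E\,D_n^s\to0$ for every $s>0$. In particular, (3) holds.*

*Proof.* Take $\varepsilon$, $n$ and $B_n$ as above. We replace Chebyshev's inequality by the bound of Chernoff (1952), derived as follows. Put $a=np_j$. For $|z|\le1$ we have $e^z-1-z\le z^2$, so

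$$E\,e^{z(X_j-a)}=e^{-za}\left(1+p_j(e^z-1)\right)^n\le e^{a(e^z-1-z)}\le e^{az^2}.$$

Markov's inequality with $z=\pm\varepsilon/2$ gives $\Pr(|X_j-a|>\varepsilon a)\le2e^{-\varepsilon^2a/4}$. Summing over the $m<n$ cells and using (2),

$$\Pr(B_n)\le2n\,e^{-\varepsilon^2\mu_n/4}=O(n^{-r})\qquad\text{for every }r>0.\tag{7}$$

For every sample, $1/(2n)\le b_j\le1$. Also $1/n\le p_j\le1$, because $\mu_n\ge1$. Thus all ratios $b_j/p_j$ lie in $[1/(2n),2n]$, and convexity gives the nonrandom bound $D_n\le\phi(1/(2n))+\phi(2n)=O(n^k)$. By (5) and (7),

$$E\,D_n^s\le\omega(\varepsilon)^s+O(n^{ks})\Pr(B_n)=\omega(\varepsilon)^s+o(1).$$

Now let $\varepsilon\to0$. ∎

This completes the proof of Hobza's three theorems. The argument also allows a weaker condition on the model.

**Corollary** *Theorems 1–3 remain true if the $P_\infty$-assumptions are replaced by $\mu_n/\ln n\to\infty$. Under this condition, the convergence in Theorem 1 is almost sure.*

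*Proof.* The proofs used the model assumptions only to obtain $\mu_n\to\infty$, $\Pr(B_n)\to0$ and (7). All three follow from the new condition and the inequality in (7). By (5), (7) and the Borel–Cantelli lemma, $\limsup_nD_n\le\omega(\varepsilon)$ almost surely. Take $\varepsilon=1/3,1/4,\dots$ ∎

*3.2 Passage to the non-quantized model*

Hobza also transfers consistency to the non-reduced error $D_\phi(\widetilde Q_n,P)$. He supposes that, for some $\alpha>0$ and all distributions $U,V,W$ on the line,

$$D_\phi(U,V)^\alpha\le D_\phi(U,W)^\alpha+D_\phi(V,W)^\alpha,\tag{8}$$

and that the partitions have the following property.

**Definition** *The partitions $\mathcal P_n$ are $Q$-approximating if $E_Q(h\,|\,\mathcal P_n)\to h$ $Q$-almost surely for each probability density $h$ with respect to $Q$.*

For $h=f/g$ he further requires that $h\in L_3(Q)$, and that the sequences $E_Q(h^i|\mathcal P_n)/E_Q(h|\mathcal P_n)^{i-1}$, $i=2,3$, be uniformly $Q$-integrable. These further conditions can be dropped.

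**Theorem 4** *Let $\phi$ satisfy the C-assumptions and (8), and let the partitions be $Q$-approximating. Then there are nonrandom numbers $\delta_n\to0$ such that*

$$D_\phi(\widetilde Q_n,P)\le2^{1/\alpha}(D_n+\delta_n).\tag{9}$$

*Consequently, if $D_n\to0$ in probability, almost surely or in expectation, then $D_\phi(\widetilde Q_n,P)\to0$ in the same sense.*

The reason is that (8) forces $D_\phi$ to be bounded by a multiple of the $L_1$-distance. That symmetry and $\phi(0)<\infty$ are necessary for a power of $D_\phi$ to be a metric is known; we recall it from Kafka, *et al.* (1991) and Österreicher and Vajda (2003). The proof below includes the part we need.

*Proof.* Taking $W=U$ in (8) shows that $D_\phi$ is symmetric. For $i\ge1$, let $S_i$ have density $y=2^{-i}$ on $[0,1)$ and $1-y$ on $[1,2)$. Since $\phi(1+w)\le w\,\phi(2)$ for $0\le w\le1$,

$$D_\phi(S_{i+1},S_i)=y\,\phi\left(\tfrac12\right)+(1-y)\,\phi\left(1+\frac y{2(1-y)}\right)\le2^{-i}\left(\phi\left(\tfrac12\right)+\phi(2)\right).$$

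The $\alpha$-th powers of these bounds are summable. By (8), there is therefore a finite $K$ with $D_\phi(S_i,S_1)=D_\phi(S_1,S_i)\le K$ for all $i$. Keeping only the contribution of $[0,1)$ to these two divergences gives

$$\tfrac12\,\phi(2^{1-i})\le K,\qquad 2^{-i}\phi(2^{i-1})\le K .$$

Thus $\phi(0)\le2K$ and $\lim_{t\to\infty}\phi(t)/t\le2K$. By convexity, $\phi(t)\le2K|t-1|$ for all $t\ge0$, and so

$$\delta_n:=D_\phi(P,Q_n)\le2K\int|f-g_n|\,\mathrm dx .$$

The densities $g_n=g\,E_Q(f/g\,|\,\mathcal P_n)$ converge to $f$ almost everywhere. By Scheffé's lemma, almost everywhere convergence of probability densities to a probability density implies $L_1$-convergence. Hence $\delta_n\to0$.

On $A_{nj}$ the densities of $\widetilde Q_n$ and $Q_n$ are $b_j\,mg$ and $p_j\,mg$, and $mg$ integrates to 1 over this cell. Therefore $D_\phi(\widetilde Q_n,Q_n)=D_n$. Now (8) with $W=Q_n$ gives $D_\phi(\widetilde Q_n,P)^\alpha\le D_n^\alpha+\delta_n^\alpha$, which implies (9). ∎

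Hobza states the transfer in expectation for metric divergences, that is, for $\alpha=1$; Theorem 4 gives it for every $\alpha$. Moreover, the bound $\phi(t)\le2K|t-1|$ implies (6). So under the assumptions of Theorem 4 together with $\mu_n/\ln n\to\infty$, the Barron estimator is consistent in the non-reduced $\phi$-divergence both almost surely and in expectation.

REFERENCES

Barron, A.R. (1988). *The convergence in information of probability density estimators*, IEEE Int. Symp. Inform. Theory, Kobe, Japan.

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Transactions on Information Theory*, vol. **38**, pp. 1437-1454.

Berlinet, A., Vajda, I. and van der Meulen, E.C. (1998). About the asymptotic accuracy of Barron density estimates, *IEEE Transactions on Information Theory*, vol. **44**, pp. 999-1009.

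Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Annals of Mathematical Statistics*, vol. **23**, pp. 493-507.

Csiszár, I. (1963). Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizität von Markoffschen Ketten, *Publ. Math. Inst. Hungar. Acad. Sci. Ser. A*, vol. **8**, pp. 85-108.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in $\chi^2$-divergence, *Statistics*, vol. **32**, pp. 31-57.

Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation and Czech Technical University, Prague.

Hobza, T. (2004). *Asymptotics of Some Histogram-based Density Estimates*, Ph.D. thesis.

Hobza, T. (2005). *On the Consistency in Divergence for a Class of Nonparametric Distribution Estimates*, Internal Publication 2005/23, ÚTIA AV ČR, Prague.

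Kafka, P., Österreicher, F. and Vincze, I. (1991). On powers of $f$-divergences defining a distance, *Studia Sci. Math. Hungar.*, vol. **26**.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A.T. (2015). On learning distributions from their samples, *Proceedings of the 28th Conference on Learning Theory*, PMLR vol. **40**, pp. 1066-1100.

Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics, *Annals of the Institute of Statistical Mathematics*, vol. **55**, pp. 639-653.

Ueno, M. and Wolfer, G. (2026). *Minimax estimation of discrete distributions under hockey-stick divergence*, arXiv:2611.19702.
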